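# Optimism Recovers from a Bad Start Exponentially Faster than Extragradient in Scale-Invariant Regret Matching⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-invariant predictive Regret Matching⁺ has an extragradient form, IREG-PRM⁺, and a single-call optimistic form, IRO-PRM⁺. In two-player zero-sum matrix games, both have bounded regret and converge in the last iterate. A player's first nonzero regret sets its initial inverse step size, and the known bounds for both dynamics grow polynomially in $1/\varepsilon$, where $\varepsilon$ is the relative size of that regret. We ask whether the choice of prediction affects recovery from a small $\varepsilon$, and find an exponential difference. In every game with at most $d$ actions per player and payoff scale $L$, IRO-PRM⁺ has regret at most $\mathrm{poly}(d)\,L\sqrt{\log(1/\varepsilon)}$. This dependence on $\varepsilon$ is tight, while the tight dependence for IREG-PRM⁺ is $1/\varepsilon$. From a uniformly random start, IRO-PRM⁺ therefore has expected average-iterate gap $\mathrm{poly}(d)\,L/T$ and expected best-iterate gap $\mathrm{poly}(d)\,L/\sqrt T$, uniformly over games. From the same start, IREG-PRM⁺ needs infinite expected time to play a profile with gap below $1/3$ in Matching Pennies.

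## 1 Introduction

Regret matching and its variants are the standard local learners in counterfactual regret minimization (Hart & Mas-Colell, 2000; Zinkevich et al., 2007; Tammelin, 2014; Farina et al., 2021). They have no step size to tune, and rescaling the payoffs leaves their play unchanged. Predictive RM⁺ can nevertheless be unstable (Farina et al., 2023). Zhang et al. (2025) stabilized it with a shift that keeps the norm of the regret vector from decreasing.

Their learner can use either of two predictions. IREG-PRM⁺ spends an extra gradient evaluation on its prediction, and IRO-PRM⁺ reuses the previous utility. Anonymous (2026) analyzes the two side by side and proves last-iterate convergence for both. Together with the work of Sullins & Kash (2026), this gives the two dynamics the same average-iterate and best-iterate rates in the horizon $T$.

The constants in these rates depend on the start. The regret vectors are initialized at zero, and their norms act as inverse step sizes. A player whose first nonzero regret has relative size $\varepsilon$ thus begins with a step size that is too large by a factor of $1/\varepsilon$. This happens, for example, when its opponent is warm-started near a fully mixed equilibrium. The proofs of Anonymous (2026) separate players whose regret stays zero from players whose regret becomes positive, and their constants diverge as one approaches the first case from the second. We ask: *does the choice of prediction determine how long the dynamics takes to recover from a nearly zero first regret?*

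It does, and the cheaper prediction is the better one. IREG-PRM⁺ can spend $\Theta(1/\varepsilon^2)$ rounds at a constant duality gap. For IRO-PRM⁺, the worst case is $\Theta(\log(1/\varepsilon))$ rounds.

The reason is that an extragradient learner with a tiny regret vector can jump between best responses without incurring regret, so its step size is never corrected. An optimistic learner cannot keep jumping unless its regret norm grows geometrically. The main difficulty is slow movement, which barely changes the norm but can continue for a long time. We control it by combining the zero-sum structure with a second-order property of the equal-norm shift.

Our contributions are as follows. First, we prove the $\sqrt{\log(1/\varepsilon)}$ bound for unmodified IRO-PRM⁺, with no condition number and no assumption on the equilibria. Second, we deduce guarantees free of $\varepsilon$ for random starts, for perturbed warm starts, and for one explicit deterministic start. Third, we determine the exact dependence on $\varepsilon$ for both dynamics, which proves the exponential separation.

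## 2 Related Literature

**Increasing-regret dynamics.** Zhang et al. (2025) prove $O(1/T)$ average-iterate and $O(1/\sqrt T)$ best-iterate rates for IREG-PRM⁺. Sullins & Kash (2026) obtain these rates for IRO-PRM⁺ by showing that growth is controlled once the product of the two norms passes a threshold. This argument allows one norm to reach order $1/\varepsilon$. Li & Huang (2026a;b) give explicit norm bounds and local linear rates. Their bound for IRO-PRM⁺ (2026b, Theorem 1) is the closest result to ours, and it is polynomial in $1/\varepsilon$. Nguyen et al. (2026) study alternating updates, whereas we consider simultaneous updates throughout.

**Initialization constants.** Zhang et al. (2025) ask whether scale-invariant fast convergence is possible without their initialization constant. Tsuchiya et al. (2026) achieve it with a different algorithm, an adaptive optimistic Hedge with regret $O(L\log d)$. Our question concerns the regret-matching dynamics themselves. Table 1 summarizes the answer.

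**Table 1.** Dependence on $\varepsilon$ for $L=1$, up to factors polynomial in $d$. A bad round is one whose played profile has gap above a small fixed constant.

| Dynamics | Earlier regret bound | Worst-case regret | Worst-case bad rounds | Expected bad rounds, random start |
|---|---|---|---|---|
| IREG-PRM⁺ | $O(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon^2)$ | can be infinite |
| IRO-PRM⁺ | $\mathrm{poly}(1/\varepsilon)$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ | $\Theta(\log(1/\varepsilon))$ | $O(1)$ |

**Techniques.** The basic estimates in Lemma A.1 come from Zhang et al. (2025), Anonymous (2026), and Sullins & Kash (2026). In particular, the latter two bound the displacement after an update by the relative growth of the norm. Our reflection identity resembles the reflected gradient step of Malitsky (2015). Our fourth-power movement bound is a one-sided discrete inequality of Gagliardo–Nirenberg type. Differences of several orders were also compared by Daskalakis et al. (2021) in their analysis of optimistic Hedge. The perturbed starts follow the idea of smoothed analysis (Spielman & Teng, 2004).

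## 3 Preliminaries

**Game and feedback.** The row player chooses $x\in\Delta_{d_x}$ to maximize $x^{\mathsf T}Ay$, and the column player chooses $y\in\Delta_{d_y}$ to minimize it. In round $t$ they observe $u_x^t=Ay^t$ and $u_y^t=-A^{\mathsf T}x^t$. Write $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. Let $L_x$ be the largest oscillation of a column of $A$, and $L_y$ that of a row, so that $\operatorname{osc}(u_i^t)\le L_i$. Set $L=\max\{L_x,L_y\}$ and $d=\max\{d_x,d_y\}$. We assume $L>0$.

**Duality gap and regret.** For a player with strategies $z^t$ and utilities $u^t$,
$$\mathrm{Gap}(x,y)=\max_j(Ay)_j-\min_j(A^{\mathsf T}x)_j,\qquad \mathrm{Reg}(T)=\max_j\sum_{t=1}^T\big(u^t_j-\langle u^t,z^t\rangle\big).$$
The average profile satisfies $T\,\mathrm{Gap}(\bar x^T,\bar y^T)=\mathrm{Reg}_x(T)+\mathrm{Reg}_y(T)\ge0$.

**Other notation.** Unmarked norms are Euclidean. We write $v=[v]_+-[v]_-$ and $N(q)=q/\|q\|_1$. The notation $X\lesssim Y$ means $X\le Cd^CY$ for an absolute constant $C$, and $O_d(Y)$ denotes a term of absolute value $\lesssim Y$.

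## 4 Predictive RM⁺ Dynamics

### 4.1 Common learner update

We use the learner of Zhang et al. (2025) as specified by Anonymous (2026). It starts with $q^1=0$ and an arbitrary strategy $\tilde z^1$. Call it *active* in round $t$ if $q^t\ne0$.

An active learner with prediction $m^t$ takes the unique scalar $\gamma_t$ for which
$$r^t=q^t+m^t-\gamma_t\mathbf 1,\qquad p^t=[r^t]_+,\qquad \|p^t\|=\|q^t\|,$$
and plays $z^t=N(p^t)$. An inactive learner sets $m^t=r^t=p^t=0$ and $\gamma_t=0$, and plays $z^t=\tilde z^t$. In both cases it then updates
$$g^t=(u^t-m^t)-\langle u^t-m^t,z^t\rangle\mathbf 1,\qquad q^{t+1}=[r^t+g^t]_+.$$
It carries $\tilde z^{t+1}=N(q^{t+1})$ if $q^{t+1}\ne0$, and $\tilde z^{t+1}=z^t$ otherwise.

### 4.2 The two dynamics and the first regret

Active players use the following predictions.

- **IREG-PRM⁺:** $m_x^t=A\tilde y^t$ and $m_y^t=-A^{\mathsf T}\tilde x^t$.
- **IRO-PRM⁺:** $m_i^t=u_i^{t-1}$.

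The norms $\rho_{i,t}=\|q_i^t\|$ are nondecreasing. Let $\tau_i$ be the first active round of player $i$. Define the *relative first regret* and the *terminal norm* by
$$\varepsilon=\min\Big\{\frac12,\ \min_{i:\,\tau_i<\infty}\frac{\rho_{i,\tau_i}}{L_i}\Big\},\qquad \rho_\infty=\lim_{t\to\infty}(\rho_{x,t}+\rho_{y,t}).$$
The terminal norm controls both the average and the played profiles.

**Proposition 4.1.** *For either dynamics and every $T$,*
$$\mathrm{Reg}_i(T)\le\rho_\infty,\qquad \mathrm{Gap}(\bar x^T,\bar y^T)\le\frac{\rho_\infty}T,\qquad \sum_{t=1}^\infty\mathrm{Gap}(x^t,y^t)^2\le12\sqrt d\,\rho_\infty^2.$$

The proof is in Appendix E.

## 5 Recovery Guarantees

### 5.1 IRO-PRM⁺

**Theorem 5.1 (Logarithmic recovery).** *In every two-player zero-sum matrix game and from every initial profile, IRO-PRM⁺ satisfies*
$$\rho_\infty\lesssim L\sqrt{\log(1/\varepsilon)}.$$
*Consequently,*
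$$\mathrm{Gap}(\bar x^T,\bar y^T)\lesssim \frac{L\sqrt{\log(1/\varepsilon)}}T,\qquad \sum_{t=1}^\infty\mathrm{Gap}(x^t,y^t)^2\lesssim L^2\log(1/\varepsilon).$$

In particular, the played gap exceeds $\alpha L$ in only $O_d(\alpha^{-2}\log(1/\varepsilon))$ rounds of the entire run. The dependence on $\varepsilon$ is weak enough to be removed through the choice of initial strategies.

**Corollary 5.2 (Guarantees without $\varepsilon$).** *Run IRO-PRM⁺ on any two-player zero-sum matrix game.*

*(a) Let player $i$ start from $(1-\beta)z_i^\circ+\beta U_i$. Here $\beta\in(0,1]$, the strategies $z_i^\circ$ are fixed and may depend on $A$, and the $U_i$ are independent and uniform on the simplices. Then $\mathbb E[\rho_\infty^2]\lesssim L^2\log(2/\beta)$. For $\beta=1$,*
$$\mathbb E\Big[\sup_T\,T\,\mathrm{Gap}(\bar x^T,\bar y^T)\Big]\lesssim L,\qquad \mathbb E\sum_{t=1}^\infty\mathrm{Gap}(x^t,y^t)^2\lesssim L^2.$$

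*(b) Let a player with $n$ actions start from $N(1,2^{1/n},\dots,2^{(n-1)/n})$. If $A$ has integer entries, then $\rho_\infty\lesssim L\sqrt{\log(2L)}$.*

For arbitrary starts, the logarithm is necessary.

**Theorem 5.3 (Tightness).** *There are a fixed $11\times9$ game and constants $c,C>0$ with the following property. For every large $T$, some initial profile gives a run of IRO-PRM⁺ with*
$$cT\le\log(1/\varepsilon)\le CT,\qquad \min_{2\le t\le T}\mathrm{Gap}(x^t,y^t)\ge c,\qquad \mathrm{Reg}_x(T)\ge c\sqrt{\log(1/\varepsilon)}.$$

### 5.2 IREG-PRM⁺

The extragradient prediction recovers exponentially more slowly. The upper bound below is, in substance, that of Zhang et al. (2025).

**Theorem 5.4 (Polynomial recovery).** *IREG-PRM⁺ always satisfies $\rho_\infty\lesssim L/\varepsilon$. Conversely, let $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and start with*
$$x_2^1-x_1^1=s\in(0,1/10],\qquad y_1^1-y_2^1=h\in[1/3,1/2].$$
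*Then $\varepsilon\in[s/4,s/3]$, and for $2\le T\le1/(300s^2)$,*
$$\mathrm{Gap}(x^T,y^T)\ge1,\qquad \mathrm{Reg}_x(T)+\mathrm{Reg}_y(T)\ge\sqrt T/7-2.$$
*From a uniformly random initial profile, the first round with played gap below $1/3$ has infinite expectation.*

### 5.3 Proof sketch of Theorem 5.1

**(1) Two phases.** Suppose that the row player's norm grows from $B$ to $2B$. Let $\Lambda$ be the logarithmic growth of the column player's norm since its activation. Once that norm exceeds $L/\sqrt\Lambda$, the usual self-bounding argument applies. The new work concerns the rounds before this time.

**(2) A staggered zero-sum identity.** Bilinearity gives
$$\langle x^{t+1}-x^t,\,u_x^t-u_x^{t-1}\rangle=-\langle y^t-y^{t-1},\,u_y^{t+1}-u_y^t\rangle.\tag{1}$$
The left side measures the row player's response to a change in its utility. Summed over time, it bounds the growth of the row player's norm. The right side pairs the column player's move with the *next* change in its own utility. We bound this side for an arbitrary utility sequence.

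**(3) Reflection.** The optimistic step is $p^{t+1}=[2q^{t+1}-q^t-\theta_t\mathbf 1]_+$ with $\theta_t\ge0$. Apart from a norm-growth term, $\theta_t$ is quadratic in the movement of $q$, even when coordinates are clipped. This makes the fourth powers of the relative movements sum to $O_d(\Lambda)$. After summation by parts, the right side of (1) involves only these fourth powers and the norm growth, paired with quantities already under control. The result is $B\lesssim L\sqrt\Lambda$.

## 6 Conclusion

The two predictions have the same rates in $T$, but their recovery times from a small first regret differ exponentially. For the optimistic prediction, a random start already makes the rates uniform over games. We have not optimized the polynomial dependence on $d$. Our bounds count the rounds with a large gap, and do not bound the time of the last such round.

## Reproducibility Statement

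All results are proved in the appendices. No numerical experiments were run.

## A Proofs for Theorem 5.1

### A.1 Additional notation

For one learner, set
$$P^t=p^t-q^t,\qquad E^t=q^{t+1}-p^t,\qquad Q^t=q^{t+1}-q^t=P^t+E^t,$$
$$\delta_t=\langle m^t,z^t\rangle-\gamma_t,\qquad c_t=\langle u^t,z^t\rangle-\delta_t.$$
In active rounds, define the relative growth $\lambda_t$ and the relative movement $\nu_t$ by
$$\lambda_t=\sqrt{1-\rho_t^2/\rho_{t+1}^2},\qquad \nu_t=\|Q^t\|/\rho_{t+1}.$$
Since $1-1/s\le\log s$,
$$\sum_{t=a}^b\lambda_t^2\le2\log(\rho_{b+1}/\rho_a).\tag{2}$$

### A.2 Proof of Theorem 5.1

We use three lemmas. The first collects known estimates.

**Lemma A.1 (Basic estimates).** *The following hold for both dynamics.*

1. *$q^{t+1}=[q^t+u^t-c_t\mathbf 1]_+$, $\ \|P^t\|^2=2\delta_t\|p^t\|_1$, and $\delta_t\ge0$.*
2. *$\|E^t\|^2\le\rho_{t+1}^2-\rho_t^2\le\|g^t\|^2$.*
3. *$\mathrm{Reg}(T)\le\rho_{T+1}-\sum_{t\le T}\delta_t$. Hence $\sum_{t\le T}(\delta_{x,t}+\delta_{y,t})\le\rho_{x,T+1}+\rho_{y,T+1}$.*
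4. *$\delta_t\le L$, $\ \|P^t\|_\infty\le L$, and $\|E^t\|_\infty\le\|g^t\|_\infty\le2L$. In active rounds, $\min_{j:q_j^t>0}m_j^t\le\gamma_t\le\max_jm_j^t$.*
5. *In active rounds, $\|z^t-\tilde z^t\|^2\lesssim\delta_t/\rho_t$, $\ \|\tilde z^{t+1}-z^t\|\lesssim\lambda_t$, and $\|\tilde z^{t+1}-\tilde z^t\|\lesssim\nu_t$.*
6. *If the row player is active, then $\|g_x^t\|\lesssim\min\{L_x,L_y\}\|y^t-y'\|$, where $y'=y^{t-1}$ for IRO-PRM⁺ and $y'=\tilde y^t$ for IREG-PRM⁺. The symmetric bound holds for the column player.*

The next two concern one optimistic learner facing any utilities of oscillation at most $L$.

**Lemma A.2 (Response).** *If the learner is active in round $a<b$, then*
$$\rho_b-\rho_a\le2\sqrt d\sum_{t=a}^{b-1}\langle z^{t+1}-z^t,u^t-u^{t-1}\rangle+O_d\Big(\frac L{\rho_a}\Big(\rho_b+\sum_{t=a}^{b-1}\delta_t\Big)\Big).$$

**Lemma A.3 (Anticipation).** *Suppose that the learner is active in round $a-1$, that $a<b$, and that $\Lambda\ge1+\sum_{t=a-1}^b\lambda_t^2$. Then*
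$$-\sum_{t=a}^{b-1}\langle z^t-z^{t-1},u^{t+1}-u^t\rangle\lesssim L+\sqrt\Lambda\,\Big(\sum_{t=a}^b\big(\|g^t\|^2+\|Q^t\|^2\big)\Big)^{1/2}.$$

*Proof of Theorem 5.1.* Let $B\ge4\sqrt d\,L$, and suppose that some norm reaches $2B$. It suffices to show that $B\lesssim L\sqrt{\log(1/\varepsilon)}$.

**Setup.** Let $T$ be the first round in which a norm reaches $2B$. By symmetry, assume $\rho_{x,T}\ge2B$. Let $a$ be the first round with $\rho_{x,a}\ge B$. By Lemma A.1(4), a norm grows by at most $B/2$ per round. Therefore
$$\rho_{x,T}-\rho_{x,a}\ge B/2,\qquad \rho_{x,a-1}\ge B/2,\qquad \rho_{i,T+1}\le3B,\qquad \sum_{t\le T}(\delta_{x,t}+\delta_{y,t})\le6B.\tag{3}$$

The column player is active in round $a-1$. Otherwise $y^1=\dots=y^{a-1}$, and by Lemma A.1(2, 6) the row norm would increase only once before round $a$. This would give $\rho_{x,a}\le B/2$.

For a learner active in round $t-1$, Lemma A.1(5) gives
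$$\|z^t-z^{t-1}\|^2\lesssim\delta_t/\rho_t+\lambda_{t-1}^2.\tag{4}$$
Set
$$\Lambda=1+2\log(\rho_{y,T+1}/\rho_{y,\tau_y}),\qquad H=L\sqrt\Lambda.$$
Let $b$ be the first round in $[a,T]$ with $\rho_{y,b}\ge L^2/H$, and let $b=T$ if there is none.

**The late phase.** By (2)–(4),
$$\sum_{t=b}^{T-1}\|y^t-y^{t-1}\|^2\lesssim BH/L^2+\Lambda.$$
Lemma A.1(2, 6) then gives $\rho_{x,T}^2-\rho_{x,b}^2\lesssim BH+H^2$. Hence
$$\rho_{x,T}-\rho_{x,b}\lesssim H+H^2/B.\tag{5}$$

**The early phase.** Suppose $b>a$. By (2)–(4), $\sum_{t=a}^T\|x^t-x^{t-1}\|^2\lesssim1$, so $\sum_{t=a}^b\|g_y^t\|^2\lesssim L^2$. Apply Lemma A.1(1, 2) for $t\le b-2$, and Lemma A.1(4) for the last two rounds, to obtain
$$\sum_{t=a}^b\|Q_y^t\|^2\lesssim B\rho_{y,b-1}+L^2\le BL^2/H+L^2.$$
Now combine Lemma A.2 for the row player, identity (1), and Lemma A.3 for the column player. The error term of Lemma A.2 is $O_d(L)$ by (3). Thus
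$$\rho_{x,b}-\rho_{x,a}\lesssim H+\sqrt{BH}.\tag{6}$$
This is also true when $b=a$. Adding (5) and (6) gives $B\lesssim H+H^2/B+\sqrt{BH}$, and so $B\lesssim H$.

**The size of $\Lambda$.** If $L_y=L$, then $\rho_{y,T+1}/\rho_{y,\tau_y}\le3B/(\varepsilon L)$.

Otherwise $L_x=L$, and every positive row norm is at least $\varepsilon L$. Then (2)–(4), with one extra term for the activation round, give
$$\sum_{t=2}^T\|x^t-x^{t-1}\|^2\lesssim B/(\varepsilon L).$$
By Lemma A.1(2, 6), $\rho_{y,T+1}^2-\rho_{y,\tau_y}^2\lesssim L_y^2B/(\varepsilon L)$, while $\rho_{y,\tau_y}\ge\varepsilon L_y$.

In both cases $\Lambda\lesssim\log(B/(\varepsilon L))$. Therefore $(B/L)^2\lesssim B/L+\log(1/\varepsilon)$, which proves the bound on $B$. Proposition 4.1 gives the remaining claims. □

### A.3 Proof of Lemma A.1

(1) Substitution gives $r^t+g^t=q^t+u^t-c_t\mathbf 1$. On the support of $p^t$, we have $m^t-\gamma_t\mathbf 1=P^t$. Since $\|p^t\|=\|q^t\|$, it follows that $\delta_t\|p^t\|_1=\langle P^t,p^t\rangle=\frac12\|P^t\|^2$. In inactive rounds, $\delta_t=0$.

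(2) We have $\langle p^t,g^t\rangle=0$, and $E^t\ge g^t$ on the support of $p^t$. Hence $\rho_{t+1}^2-\rho_t^2=\|E^t\|^2+2\langle p^t,E^t\rangle\ge\|E^t\|^2$. The upper bound follows from $0\le q^{t+1}\le[p^t+g^t]_+$.

(3) Sum the inequality $Q^t\ge u^t-\langle u^t,z^t\rangle\mathbf 1+\delta_t\mathbf 1$ over $t$, and use $\mathrm{Reg}_x+\mathrm{Reg}_y\ge0$.

(4) A shift below the stated interval would increase the norm, and a shift above it would decrease the norm. The bounds on $\delta_t$ and $P^t$ follow. Also $\|E^t\|_\infty\le\|g^t\|_\infty\le\operatorname{osc}(u^t-m^t)$.

(5) Combine parts 1 and 2 with the identity
$$N(q')-N(q)=\frac{q'-q-\langle\mathbf 1,q'-q\rangle N(q)}{\|q'\|_1}.\tag{7}$$

(6) If $\langle\mathbf 1,w\rangle=0$, then $\operatorname{osc}(Aw)\le L_x\|w\|_1$ and $\operatorname{osc}(Aw)\le2\|Aw\|_\infty\le L_y\|w\|_1$. □

### A.4 Proof of Lemma A.2

We need the following form of the optimistic step. Define
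$$\theta_t=\gamma_{t+1}-c_t,\qquad n^t=[r^t+g^t]_-,\qquad k^t=[q^{t+1}+Q^t-\theta_t\mathbf 1]_-.$$
Note that $n^t$ vanishes on the support of $q^{t+1}$.

**Lemma A.4 (Reflection).** *For an optimistic learner active in round $t$,*
$$p^{t+1}=[q^{t+1}+Q^t-\theta_t\mathbf 1]_+,\qquad 0\le\theta_t\le\min\big\{\max_jQ_j^t,\ \rho_{t+1}(\lambda_t^2+\nu_t^2)\big\}.$$
*In particular, $P^{t+1}=Q^t-\theta_t\mathbf 1+k^t$ and $\operatorname{supp}p^{t+1}\subseteq\operatorname{supp}q^{t+1}$. Moreover,*
$$g^{t+1}=E^{t+1}+k^t+n^t-n^{t+1}.\tag{8}$$

Let $\sigma_t=\|p^t\|_1$. On the support of $p^{t+1}$, we have $q^{t+1}=r^t+g^t\le p^t+g^t$. Therefore
$$\sigma_{t+1}\langle z^{t+1}-z^t,u^t-u^{t-1}\rangle=\langle p^{t+1},g^t\rangle\ge\langle q^{t+1},E^t\rangle+\langle P^{t+1},E^t\rangle.$$
The first term on the right is at least $\frac12(\rho_{t+1}^2-\rho_t^2)$. For the second, use $E^t=P^{t+1}-P^t+\theta_t\mathbf 1-k^t$ and $\langle P^{t+1},k^t\rangle\le0$ to get
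$$\langle P^{t+1},E^t\rangle\ge\tfrac12\|P^{t+1}\|^2-\tfrac12\|P^t\|^2-\theta_t\|P^{t+1}\|_1.$$
By Lemma A.1(4), both $|\sigma_{t+1}-\sigma_t|$ and $\|P^{t+1}\|_1$ are $O_d(L)$. Dividing by $\sigma_{t+1}$ and using Lemma A.1(1),
$$\langle z^{t+1}-z^t,u^t-u^{t-1}\rangle\ge\frac{\rho_{t+1}-\rho_t}{2\sqrt d}+\delta_{t+1}-\delta_t-O_d\Big(\frac{L(\delta_t+\theta_t)}{\rho_a}\Big).$$
Lemmas A.4 and A.1(1, 2) give $\theta_t\lesssim\rho_{t+1}-\rho_t+\delta_t$. Sum over $t$ and use $\delta_a\le L$. □

### A.5 Proof of Lemma A.3

We use the following bound on movement.

**Lemma A.5 (Fourth powers).** *For an optimistic learner active in round $a\le b$,*
$$\sum_{t=a}^b\nu_t^4\lesssim1+\sum_{t=a}^b\lambda_t^2.$$

Call a term *negligible* if it is at most
$$O_d\Big(\big(\lambda_{t-1}+\lambda_t+\lambda_{t+1}+\nu_t^2+\nu_{t+1}^2\big)\big(\|g^{t+1}\|+\|Q^t\|+\|Q^{t+1}\|\big)\Big).$$
By Cauchy–Schwarz and Lemma A.5, the sum of negligible terms over $a\le t<b$ satisfies the claimed bound.

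Since $z^t-z^{t-1}$ sums to zero, we may replace $u^{t+1}-u^t$ by $g^{t+1}$. By Lemma A.1(5), replacing $z^t-z^{t-1}$ by $v^t=\tilde z^{t+1}-\tilde z^t$ has negligible cost. Equations (7) and (8) give
$$v^t=\frac{Q^t-\langle\mathbf 1,Q^t\rangle\tilde z^t}{\|q^{t+1}\|_1},\qquad -\langle v^t,g^{t+1}\rangle=-\langle v^t,E^{t+1}\rangle-\langle v^t,k^t\rangle+\langle v^t,n^{t+1}-n^t\rangle.\tag{9}$$
We treat the three terms in turn. Throughout, we use $\theta_t\le\|Q^t\|$ and $\|k^t\|_\infty\le2\|Q^t\|$.

**First term.** We have $\|v^t\|\lesssim\nu_t\le2$ and
$$\|E^{t+1}\|\le\lambda_{t+1}\rho_{t+2}\le\lambda_{t+1}(\rho_{t+1}+\|Q^{t+1}\|).$$
Hence this term is negligible.

**Second term.** Let $k_j^t>0$, and set $w=\theta_t-Q_j^t=k_j^t+q_j^{t+1}$. Then $q_j^{t+1}\le2\|Q^t\|$, so $\tilde z_j^t\le\tilde z_j^{t+1}+\|v^t\|\lesssim\nu_t$. By (9),
$$-v_j^t\le w/\rho_{t+1}+O_d(\nu_t^2).$$
Since $P_j^{t+1}=-q_j^{t+1}$, we also have $k_j^tw\le w^2-(P_j^{t+1})^2$. On coordinates with $k_j^t=0$, we have $P_j^{t+1}=Q_j^t-\theta_t$. Thus, up to a negligible term,
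$$-\langle v^t,k^t\rangle\le\frac{\|Q^t-\theta_t\mathbf 1\|^2-\|P^{t+1}\|^2}{\rho_{t+1}}.$$
Furthermore,
$$\|Q^t-\theta_t\mathbf 1\|^2\le\|P^t\|^2+2\|Q^t\|\|E^t\|+O_d(\theta_t\|Q^t\|).$$
After division by $\rho_{t+1}$, the last two terms are negligible by Lemmas A.1(2) and A.4. What remains is at most $\|P^t\|^2/\rho_t-\|P^{t+1}\|^2/\rho_{t+1}$. Its sum is at most $\|P^a\|^2/\rho_a\lesssim\delta_a\le L$.

**Third term.** Since $\langle\tilde z^{t+1},n^t\rangle=0$,
$$\langle v^t,n^{t+1}-n^t\rangle=\langle2\tilde z^{t+1}-\tilde z^t,n^{t+1}\rangle+\langle\tilde z^t,n^t\rangle-\langle\tilde z^{t+1},n^{t+1}\rangle.$$
The last two terms telescope to at most $\|n^a\|_\infty\le L$.

Consider a coordinate $j$ that contributes positively to the first term. It has $q_j^{t+2}=0$ and $\tilde z_j^t<2\tilde z_j^{t+1}$. Hence $n_j^t=0$ and $E_j^{t+1}\le0$, and (8) gives
$$n_j^{t+1}\le2\|Q^t\|+\|g^{t+1}\|.$$
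Because $\tilde z_j^{t+2}=0$, Lemma A.1(5) gives $z_j^{t+1}\lesssim\lambda_{t+1}$ and $\tilde z_j^t<2\tilde z_j^{t+1}\lesssim\nu_{t+1}$. Lemma A.4 gives $q_j^{t+1}+Q_j^t\le p_j^{t+1}+\theta_t$. By (9),
$$2\tilde z_j^{t+1}-\tilde z_j^t\le\frac{p_j^{t+1}+\theta_t}{\rho_{t+1}}+\sqrt d\,\nu_t\tilde z_j^t\lesssim\lambda_{t+1}+\lambda_t+\nu_t^2+\nu_t\nu_{t+1}.$$
The product of the last two displayed bounds is negligible. □

### A.6 Proof of Lemma A.4

Lemma A.1(1) gives $u^t=Q^t+c_t\mathbf 1-n^t$. Hence
$$r^{t+1}=q^{t+1}+Q^t-n^t-\theta_t\mathbf 1.$$
The function $F(\theta)=\|[q^{t+1}+Q^t-n^t-\theta\mathbf 1]_+\|$ is strictly decreasing where it is positive, and $F(\theta_t)=\rho_{t+1}$. Since $\langle n^t,q^{t+1}\rangle=0$ and $\langle Q^t,q^{t+1}\rangle\ge0$, pairing with $q^{t+1}$ gives $F(0)\ge\rho_{t+1}$. Thus $\theta_t\ge0$.

Wherever $q_j^{t+1}=0$, we have $Q_j^t\le0$, so that coordinate is clipped with or without $n^t$. This proves the formula for $p^{t+1}$ and the inclusion of supports. It also gives $r^{t+1}=p^{t+1}-k^t-n^t$. Equation (8) follows because $r^{t+1}+g^{t+1}=q^{t+2}-n^{t+1}$.

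If $\theta_t>\max_jQ_j^t$, the formula would give $\|p^{t+1}\|<\|q^{t+1}\|$, which is impossible. Finally, $q^{t+1}+Q^t=p^{t+1}+\theta_t\mathbf 1$ on the support of $p^{t+1}$. By the parallelogram law,
$$\rho_{t+1}^2+2\theta_t\rho_{t+1}\le\|q^{t+1}+Q^t\|^2=2\rho_{t+1}^2+2\|Q^t\|^2-\rho_t^2.$$
This gives the second upper bound on $\theta_t$. □

### A.7 Proof of Lemma A.5

Suppose that $0\le f_t\le2$, $\ f_t\le f_{t-1}+2\lambda_t$, and $0\le h_t\le1$. Then $f_t^3-f_{t-1}^3\le6f_t^2\lambda_t$, and summation by parts gives
$$\sum_{t=a}^bf_t^3(h_t-h_{t+1})\le8+6\sum_{t=a}^bf_t^2\lambda_t.\tag{10}$$
Let $V^t=Q^t/\rho_{t+1}$ and $s^t=q^t/\rho_t$. Then $\|V^t\|_\infty\le1$ and
$$s^{t+1}-s^t\le V^t\le s^{t+1}-s^t+\lambda_t^2\mathbf 1.\tag{11}$$

**Upward movement.** By Lemma A.4, $[P^{t+1}]_+=[Q^t-\theta_t\mathbf 1]_+\le[Q^t]_+$. Hence $f_t=[V_j^t]_+$ satisfies $f_{t+1}\le f_t+\lambda_{t+1}$. Apply (10) with $h_t=1-s_j^t$, and use (11):
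$$\sum f_t^4=\sum f_t^3V_j^t\le8+6\sum f_t^2\lambda_t+\sum\lambda_t^2.$$
Young's inequality gives $\sum_t[V_j^t]_+^4\lesssim1+\sum_t\lambda_t^2$ for every $j$.

**All movement.** Let $\omega(v)=\|[v]_+\|_\infty+\|[v]_-\|_\infty$, which is a norm. Since $0\le\theta_t\le\max_jQ_j^t$, passing from $Q^t$ to $P^{t+1}$ lowers the first summand by $\theta_t$ and raises the second by at most $\theta_t$. Thus $\omega(P^{t+1})\le\omega(Q^t)$, and $f_t=\omega(V^t)$ satisfies the hypotheses of (10). By (11),
$$f_t\le\|V^t\|_1\le2\|[V^t]_+\|_1+\|s^t\|_1-\|s^{t+1}\|_1.$$
Multiply by $f_t^3$ and apply (10) with $h_t=\|s^t\|_1/d$:
$$\sum f_t^4\le2\sum f_t^3\|[V^t]_+\|_1+8d+6d\sum f_t^2\lambda_t.$$
Young's inequality and the upward bound give $\sum f_t^4\lesssim1+\sum\lambda_t^2$. Finally, $\nu_t\le\sqrt d\,f_t$. □

## B Proof of Corollary 5.2

Suppose that both initial strategies satisfy
$$|\langle w,z^1\rangle|\ge\kappa\|w\|_\infty\tag{12}$$
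for the following vectors $w$:

- each coordinate vector;
- for $x^1$, one difference of two columns of $A$ with $\|w\|_\infty=L_y$;
- for $y^1$, one difference of two rows of $A$ with $\|w\|_\infty=L_x$.

Then $\rho_{i,2}\ge(\min_jz_{i,j}^1)\operatorname{osc}(u_i^1)\ge\kappa^2L_i$. A player with $L_i=0$ is never active. Hence $\varepsilon\ge\min\{1/2,\kappa^2\}$.

(a) We have $\langle w,z^1\rangle=\langle w',U\rangle$, where $w'=\beta w+(1-\beta)\langle w,z^\circ\rangle\mathbf 1$. Since $\langle w',z^\circ\rangle=\langle w,z^\circ\rangle$, it follows that $\|w'\|_\infty\ge\beta\|w\|_\infty/2$.

Write $U=N(e)$, where $e$ has independent standard exponential coordinates. Fix $s\in(0,1]$ and $w\ne0$. By Markov's inequality, $\|e\|_1\le d/\sqrt s$ except with probability $\sqrt s$. The density of $\langle w',e\rangle/\|w'\|_\infty$ is at most one. Thus (12) fails for $\kappa=\beta s/2$ with probability at most $(2d+1)\sqrt s$.

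A union bound gives $\Pr[\varepsilon<(\beta s/2)^2]\lesssim\sqrt s$. Integrating this tail gives $\mathbb E\log(1/\varepsilon)\lesssim\log(2/\beta)$. Apply Theorem 5.1 and Proposition 4.1.

(b) We use Liouville's argument. Since $X^n-2$ is irreducible, $\sum_jw_j2^{(j-1)/n}$ is a nonzero algebraic integer for every nonzero integer vector $w$. Its conjugates have modulus at most $2n\|w\|_\infty$, and its field norm is a nonzero integer. Its modulus is therefore at least $(2n\|w\|_\infty)^{1-n}$. The normalizing constant of $z^1$ is at most $2n$, so (12) holds with $\kappa=(2dL)^{-d}$. Apply Theorem 5.1. □

## C Proofs for Theorem 5.3

We construct a cycle in which the column player is always nearly indifferent between its current action and the next. Each action is split into two. A tiny imbalance between them grows geometrically and breaks each tie in favor of the next action. The symbols introduced here are local to this appendix.

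### C.1 The game

Subscripts of $a,\xi,b,k$ are taken modulo four. Let $a_0,\dots,a_3$ have the Gram matrix on the left below. It is the Laplacian of a connected graph, so these vectors sum to zero and span three dimensions.

For $t\ge2$, set $\xi_t=(a_1+\dots+a_{t-1})+a_{t-1}$, which has period four. Its inner products are given by the middle matrix. Define $b_t$ in the same span by the right matrix, whose rows sum to zero. With rows $t=0,\dots,3$ and columns $j=0,\dots,3$,
$$\langle a_t,a_j\rangle=\begin{pmatrix}2&-1&-1&0\\-1&7&-3&-3\\-1&-3&4&0\\0&-3&0&3\end{pmatrix},\quad
\langle\xi_t,a_j\rangle=\begin{pmatrix}-2&-2&1&3\\2&-1&-1&0\\-2&14&-6&-6\\-3&1&5&-3\end{pmatrix},\quad
\langle b_t,a_j\rangle=\begin{pmatrix}-\frac16&\frac23&-\frac13&-\frac16\\0&-1&1&0\\0&0&-1&1\\1&0&0&-1\end{pmatrix}.$$
Row $t$ of the middle matrix is minimized exactly at $j=t$ and $j=t+1$, with margin at least $1$ and value at most $-1$. Also,
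$$\langle b_t,\xi_{t-1}\rangle=\langle b_t,\xi_t\rangle=0,\qquad\langle b_t,a_{t+1}-a_{t+2}\rangle=1.\tag{13}$$

Fix a large $K\ge5400$. Add components orthogonal to all $a_j$ to the vectors $b_t$, obtaining vectors $k_t$ with
$$\|k_t\|^2=5K,\qquad\langle k_t,k_{t+1}\rangle=2K,\qquad\langle k_t,k_{t+2}\rangle=-1.$$
This Gram matrix has least eigenvalue $K-1$, so for large $K$ the added components exist and are linearly independent. In the resulting seven-dimensional space, choose $k_*$ orthogonal to all $a_j$ and to $k_0,k_1,k_2$, with $\langle k_*,k_3\rangle=1$. Identify this space with $\mathbf 1^\perp\subset\mathbb R^8$.

Next fix $0<\eta\le1/(2000K)$ small enough for two conditions:

- $\eta\|k_j\|\le\frac12\max_l(a_j)_l$ for every $j$.
- Each $\langle\xi_t,a_j\rangle$ changes by at most $1/4$ when $\xi_t$ moves by at most $\eta$ and $a_j$ moves by at most $\eta\max\{\|k_0\|,\|k_*\|\}$.

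The game has eight *regular* rows. On them, column $(j,\pm)$ equals $a_j\pm\eta k_j$, and a ninth column $*$ equals $a_1+\eta k_*+\mathbf 1$. We call the two columns $(j,\pm)$ *pair* $j$.

There are also three *extra* rows, named $0,+,-$. Their entries are $-M$, except that row $\pm$ has entry $-M-1$ in column $(2,\pm)$. The large constant $M$ is chosen last.

### C.2 Proof of Theorem 5.3

**A family of column sequences.** Let $\alpha=\eta(2K)^{-2T}/3$. Take $Z\in[-\alpha,\alpha]^{T-1}$, and set $Z_T=Z_{T+1}=0$. For numbers $\mu_*,\mu_1,\dots,\mu_T$, write
$$h_1=\mu_1k_1+\mu_*k_*,\qquad h_t=\mu_tk_t\quad(t\ge2),\qquad w_t=(h_1+\dots+h_{t-1})+h_{t-1}.$$
Set $\mu_1=\alpha$, and determine the other numbers from
$$\langle w_t,k_{t+1}\rangle=Z_t\qquad(2\le t\le T+1).$$
The first equation gives $\mu_*=\alpha+Z_2/2$. For $t\ge2$, equation $t+1$ contains $\mu_t$ with coefficient $-2$ and gives
$$|2\mu_t-2K\mu_{t-1}|\le5K\sum_{s\le t-2}\mu_s+3\alpha.$$
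By induction, the right side is at most $23\mu_{t-1}$, and $\mu_t/\mu_{t-1}\in[K/2,2K]$. For large $T$, all these numbers are small and $\sum_t\|h_t\|\le1/2$.

For $t\ge2$, set $W_t=\langle w_t,a_t-a_{t+1}\rangle$. By (13) and the geometric growth of $\mu_t$,
$$\mu_{t-1}\le W_t\le3\mu_{t-1},\qquad|\langle w_t,k_t\rangle|\le20K\mu_{t-1}.\tag{14}$$

Let $y^1$ put weight $\mu_*$ on column $*$ and weight $(1-\mu_*\pm\mu_1)/2$ on $(1,\pm)$. For $t\ge2$, let $y^t$ put weight $(1\pm\mu_t)/2$ on $(t,\pm)$.

**Lemma C.1 (Row response).** *Run the row learner against $y^1,\dots,y^T$, starting from any $x^1$ supported on the extra rows. Its later iterates do not depend on $x^1$. For $2\le t\le T$, the vector $p_x^t$ is supported on the regular rows, where it equals $\xi_t+\eta w_t$ plus a multiple of $\mathbf 1$. The numbers $\sigma_t=\|p_x^t\|_1$ satisfy $\sigma_t\ge1$, $\sigma_2\le16M$, and $\sigma_{t+1}\le6\sigma_t$.*

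Set $W_1=\alpha$ and $\sigma_1=1200M$. Define
$$\Delta_t=\eta W_t/\sigma_t,\qquad \zeta_t=\eta^2Z_t/\sigma_t.$$
Then $\Delta_{t+1}\ge150\Delta_t$ and $|\zeta_t|\le\Delta_t/100$. Let $x^1$ put weight $\Delta_1\mp\zeta_1$ on row $\pm$, and its remaining weight on row $0$.

**The column response.** Now run the column learner from $y^1$ against this row sequence. For $t\ge2$, add the constant $\langle\xi_t+\eta w_t,a_t\rangle/\sigma_t$ to its utility, which does not affect its play. By (13), (14), and the choice of $\eta$, the resulting utility satisfies:

- its absolute value is at most $\Delta_t/100$ on pair $t$;
- it equals $\Delta_t\mp\zeta_t$ on $(t+1,\pm)$;
- it is at most $-1/(2\sigma_t)\le-\Delta_t$ elsewhere.

**Lemma C.2 (Switching).** *Suppose that the column learner is active in round $t$, plays within pair $t$, has $\rho_t\le\Delta_t/100$, and has $q^t=0$ on pair $t+1$. Then $q^{t+1}$ is supported on pairs $t$ and $t+1$, and $\rho_{t+1}\le3\Delta_t/2$. In round $t+1$ it plays within pair $t+1$, and the weight on $(t+1,+)$ minus the weight on $(t+1,-)$ is $-4\zeta_t/\|p_y^{t+1}\|_1$. These conclusions also hold for $t=1$.*

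By induction, the conclusions hold for every $t<T$.

**Closing the loop.** Define
$$\Phi_t(Z)=-\frac{\sigma_t\|p_y^{t+1}\|_1\,\mu_{t+1}}{4\eta^2}\qquad(1\le t<T).$$
The equal-norm shift is continuous on active states, being the unique and locally bounded solution of a continuous equation. Thus $\Phi$ is continuous. Since $\|p_y^{t+1}\|_1\le3\Delta_t$ and $\mu_T\le(2K)^T\alpha$,
$$|\Phi_t(Z)|\le9\mu_T^2/(4\eta)\le\alpha.$$
Brouwer's theorem gives a fixed point $Z$. There, the imbalance in Lemma C.2 equals $\mu_{t+1}$, so the column learner plays exactly $y^1,\dots,y^T$. Each sequence is now the learner's response to the other. Hence they form the self-play run from $(x^1,y^1)$.

**The lower bounds.** The first column norm lies in $[\Delta_1,3\Delta_1/2]$, and the first row norm is at least $M$. Thus $\log(1/\varepsilon)=\Theta(T)$.

For $2\le t\le T$, the row player's payoff is at most $-3/(4\sigma_t)$. Its best row earns at least $\frac12\max_l(a_t)_l>0$, so the gap is bounded below by a constant.

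The uniform mixture of the regular rows earns zero in these rounds and beats $x^1$ in round one. Lemma A.1(2, 4) gives $\sigma_t=O(\sqrt t)$. Therefore $\mathrm{Reg}_x(T)=\Omega(\sqrt T)=\Omega(\sqrt{\log(1/\varepsilon)})$. □

### C.3 Proof of Lemma C.1

All extra rows earn $-M$ against $y^1$. Thus $q_x^2$ is zero on them and equals $u_x^1+M\mathbf 1$ on the regular rows, whatever $x^1$ is. For large $M$, this gives $\rho_{x,2}\ge M$ and $\sigma_2\le16M$.

Let $C$ bound the absolute entries of the regular rows. While $q_x^t$ is supported on those rows, Lemma A.1(4) gives $|\gamma_t|\le C$. For $M>3C$, the vector $p_x^t$ then vanishes on the extra rows. Hence $|c_t|\le3C$, and $q_x^{t+1}$ also vanishes on them.

Until clipping occurs on a regular row, the vectors before clipping are partial sums of the utilities, possibly with the last term repeated, plus a multiple of $\mathbf 1$. Their oscillation on the regular rows is bounded independently of $M$ and $T$, because $\sum_ja_j=0$ and $\sum_t\|h_t\|\le1/2$. Their positive parts have norm at least $M$. For large $M$, no regular coordinate can therefore be clipped. This proves the formula for $p_x^t$.

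Finally, $\rho_{x,t+1}-\rho_{x,t}\le4\sqrt8\,C\le M$. Hence $\sigma_{t+1}\le2\sqrt8\,\rho_{x,t}\le6\sigma_t$. □

### C.4 Proof of Lemma C.2

Rescale so that $\Delta_t=1$. Since $\|P^t\|^2\le2\rho_t^2$, Lemma A.1(1) gives $\delta_t\le\rho_t$. Hence $|c_t|\le0.02$. The coordinates of $q^{t+1}$ then lie in $[0.97,1.03]$ on pair $t+1$, are at most $0.04$ on pair $t$, and vanish elsewhere. In particular, $1\le\rho_{t+1}\le1.5$.

The vector $q^{t+1}+u^t$ is at least $1.96$ on pair $t+1$ and at most $0.05$ elsewhere. These bounds also hold for $t=1$. Indeed, after subtracting $M$ from the utility, both $u^1$ and $q^2$ equal $\Delta_1\mp\zeta_1$ on $(2,\pm)$ and vanish elsewhere.

The norm constraint forces $\gamma_{t+1}>1/2$, so only pair $t+1$ survives. Its two coordinates differ by $-4\zeta_t$ before clipping. This is smaller in absolute value than $\rho_{t+1}$, so both are positive. Normalization gives the stated imbalance. □

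## D Proof of Theorem 5.4

**Upper bound.** If both players are active, Lemma A.1(5, 6) gives
$$\|g_x^t\|^2\lesssim L_y^2\delta_{y,t}/\rho_{y,t}\le L\delta_{y,t}/\varepsilon,$$
and symmetrically for $g_y^t$. An active player facing an inactive one has $g^t=0$. By Lemma A.1(2–4), the sum $S=\rho_{x,T}+\rho_{y,T}$ satisfies $S^2\lesssim L^2+LS/\varepsilon$. Hence $S\lesssim L/\varepsilon$.

**The cycle.** The first round gives
$$q_x^2=(h',0),\quad h'=h(1+s)\in[1/3,0.55],\qquad q_y^2=(\varrho,0),\quad\varrho=s(1-h).$$
Thus $\varepsilon=\varrho/2\in[s/4,s/3]$. Write $D(v)=v_1-v_2$. We show by induction, for $2\le t\le1/(300s^2)$, that
$$(D(q_x^t),\,q_y^t,\,y^t)=\begin{cases}(h',\ \varrho e_1,\ e_2),&t\text{ even},\\ (h'-2,\ \varrho e_2,\ e_1),&t\text{ odd}.\end{cases}$$

Assume the claims about $q_x^t$ and $q_y^t$. The row prediction gives $D(r_x^t)=h'+2$ for even $t$, and $D(r_x^t)=h'-4$ for odd $t$. A two-dimensional vector with coordinate difference $\ell$, whose positive part has norm $\rho$, normalizes to a strategy with difference
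$$f(\ell,\rho)=\begin{cases}\ell/\sqrt{2\rho^2-\ell^2},&|\ell|\le\rho,\\ \operatorname{sign}\ell,&|\ell|>\rho.\end{cases}$$
Hence $D(x^t)$ has the same sign as $D(\tilde x^t)$ and at least its magnitude. Since $\|g_x^t\|\le4$ in every round, $\rho_{x,t}\le4\sqrt t$. Therefore
$$|D(\tilde x^t)|\ge\frac1{12\sqrt{2t}}\ge s\ge\varrho.$$

The column player's prediction and utility thus favor the same action $j$, each by at least $2\varrho$. This is the action on which $q_y^t$ vanishes. Substitution gives $p_y^t=q_y^{t+1}=\varrho e_j$, so its norm does not change.

The row update moves the coordinate difference to the other value in $\{h',h'-2\}$. For $t=2$, direct computation gives $q_x^3=(h',2)$. For $t\ge3$, the norm is at least $2$ and the difference has magnitude below $2$, so no clipping occurs. This completes the induction. Since $y^t$ is pure,
$$\mathrm{Gap}(x^t,y^t)=|D(x^t)|+|D(y^t)|\ge1.$$

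**The regret.** For $t\ge3$, we have $|D(p_x^t)|\ge2$, and $D(q_x^{t+1})$ has the opposite sign. Hence $\|E_x^t\|^2\ge2$, and $\rho_{x,t}\ge4$ for $t\ge9$.

Pair each odd $t\ge3$ with $t+1$. Monotonicity of the norm gives
$$D(x^t)+D(x^{t+1})\le f(2+h',\rho_{x,t})-f(4-h',\rho_{x,t})\le0.$$
On $|\ell|<\rho$, we have $\partial_\ell f\ge1/(\sqrt2\rho)$. So for $t\ge9$ the pair contributes at most $-(2-2h')/(4\sqrt{2t})\le-1/(7\sqrt t)$. The unpaired rounds contribute at most $1$ in total. Consequently,
$$\sum_{t\le T}D(x^t)\le1-(\sqrt T-3)/7.$$
The regret bound follows from $\mathrm{Reg}_x(T)+\mathrm{Reg}_y(T)\ge|\sum_{t\le T}D(x^t)|$.

**Random starts.** Under a uniformly random initial profile, $s$ and $h$ are independent and uniform on $[-1,1]$. With probability $1/(24\sqrt{300T})$, we have $h\in[1/3,1/2]$ and $0<s\le1/\sqrt{300T}$. On this event, the gap is at least $1/3$ in all rounds $1,\dots,T$. These probabilities have an infinite sum over $T$, so the expected first round with gap below $1/3$ is infinite. □

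## E Proof of Proposition 4.1

The first two bounds follow from Lemma A.1(3). By Lemma A.1(1), $\max_ju_j^t-\langle u^t,z^t\rangle\le\|Q^t\|$. Thus
$$\mathrm{Gap}(x^t,y^t)^2\le4\sum_{i\in\{x,y\}}\big(\|P_i^t\|^2+\|E_i^t\|^2\big).$$
Lemma A.1(1–3) gives $\sum_{t,i}\|P_i^t\|^2\le2\sqrt d\,\rho_\infty^2$ and $\sum_{t,i}\|E_i^t\|^2\le\rho_\infty^2$. Summing over $t$ proves the third bound. □
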